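# An asymptotically efficient stochastic penalty method for degenerate nonconvex problems with subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can the KKT residual of a nonconvex constrained problem be after $N$ stochastic gradients? At nondegenerate solutions it matches the error of a sample mean. We show that this accuracy remains attainable with no constraint qualification, no second-order condition and no isolated solution, provided the data are subanalytic (for instance semialgebraic or analytic) with locally Lipschitz gradients. The oracle is unbiased with locally bounded variance. It is either mean-squared smooth or, for an analytic objective, merely has a continuous covariance and a locally bounded moment of order above two. We give a parameter-free adaptive penalty method for which almost every bounded run converges. Unless the limit is an infeasible stationary point, the KKT residual is at most the norm of the averaged gradient noise plus $o(N^{-1/2})$. This gives an iterated-logarithm bound and a Gaussian tail bound whose constants depend only on the noise covariance at the limit. Under Gaussian noise, no method improves either constant outside a null set of linear perturbations of the objective. All results are asymptotic, for a fixed problem.

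**Keywords:** Nonconvex constrained optimization · Stochastic approximation · Asymptotic efficiency · Oracle complexity · Subanalytic geometry

**MSC codes:** 90C26 · 90C30 · 62L20 · 32B20

## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I. \tag{1}
$$

The $m$ constraints are evaluated exactly, while $f$ is accessible only through stochastic gradients. No convexity is assumed.

One line of research bounds the worst-case number of stochastic gradients needed for an $\epsilon$-KKT point under mean-squared smoothness. Shi et al. [25] obtain $\mathcal O(\epsilon^{-4})$ under a constraint qualification. Lu et al. [20] reach $\tilde{\mathcal O}(\epsilon^{-3})$ under an error bound, with larger exponents for degenerate constraints. Cui et al. [6] and Liu et al. [19] obtain $\mathcal O(\epsilon^{-3})$ under uniform versions of LICQ. The exponent 3 is optimal in the worst case, and it becomes 4 without mean-squared smoothness [1]. The hard instances, however, change with $\epsilon$.

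Our starting point is the AdaSSP method of Zuo, Wang and Wang [29]. It combines an adaptive penalty with clipped recursive momentum and needs no problem constants. Without a constraint qualification, it finds an $\epsilon$-KKT point or an approximate infeasible stationary point in $\tilde{\mathcal O}(\epsilon^{-4})$ steps. Its long-run analysis concerns averaged residuals, and assumes that the oracle stays unbiased after conditioning on the behavior of the penalty. This leaves open what such a method can achieve on a fixed, possibly degenerate, problem.

A second line of research answers that question at nondegenerate solutions. Averaged stochastic approximation has the optimal covariance [23], and iterated-logarithm laws are available [22]. For strongly convex problems, recursive momentum attains the optimal leading constant for the gradient norm [18]. Asymptotic normality under constraints is proved in [9,11,21]. These arguments invert a linearized optimality system, so they rely on conditions such as LICQ, strict complementarity and second-order sufficiency.

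Less is known at degenerate solutions. Tadić [26] gives rates for unconstrained stochastic gradient methods that depend on the Łojasiewicz exponent. Fatkhullin et al. [12] obtain faster objective-gap rates by variance reduction, under a global Łojasiewicz inequality and with parameters tuned to its exponent. We know of no published result that attains the statistically optimal constant for nonconvex problems without nondegeneracy, even when there are no constraints.

### 1.1 Contributions

We propose an adaptive refined stochastic penalty method, AdaRSP. Let $\mathcal R_N$ be the KKT residual of the primal-dual pair it reports after $N$ stochastic gradient evaluations, and let $\Sigma(x)$ be the covariance of the gradient noise. Suppose the data are subanalytic, and either the oracle is mean-squared smooth or $f$ is analytic and the noise is mildly regular (Assumptions 1–3). We prove the following.

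- Almost every bounded run converges to a point $x^*$ that is stationary for the constraint violation (Theorem 1).
- If $x^*$ is feasible, then almost surely
$$\limsup_{N\to\infty}\sqrt{\frac{N}{2\log\log N}}\;\mathcal R_N\le\|\Sigma(x^*)\|^{1/2}.$$
Moreover, $\sqrt N\,\mathcal R_N$ is asymptotically dominated by the norm of a Gaussian vector with covariance $\Sigma(x^*)$ (Theorem 2). No Lipschitz constant, condition number or Łojasiewicz exponent enters these bounds.
- Under Gaussian noise, no method improves either bound for more than a null set of linear perturbations of $f$ (Theorem 3).

The main idea replaces linearization by an orthogonality relation. Suppose the gradient estimate has error $e$. We solve the estimated problem with a weak pull toward a point very close to $x^*$. The true residual $s$ and the pull $b$ then satisfy $s+b\approx-e$. Subanalytic geometry forces $s$ and $b$ to be asymptotically orthogonal, so $\|s\|$ is asymptotically at most $\|e\|$.

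The results have three limitations. We give no bound on when the asymptotic regime begins, and the parameters are chosen for the proof rather than for practice. Each step solves a convex subproblem exactly, whereas AdaSSP needs only a Cauchy step. As in [29], infeasible stationary limits are possible unless an assumption excludes them.

**Table 1** Guarantees for problem (1). MSS stands for mean-squared smoothness.

| Work | Oracle | Regularity | Guarantee |
|---|---|---|---|
| AdaSSP [29] | MSS | local LICQ | $\tilde{\mathcal O}(\epsilon^{-4})$, worst case |
| [6,19,20] | MSS | uniform LICQ or error bound | $\tilde{\mathcal O}(\epsilon^{-3})$, worst case |
| [9,11,21] | moment conditions | nondegenerate solution | asymptotic normality |
| AdaRSP | MSS, or analytic $f$ with moment conditions | subanalytic data, bounded run, feasible limit | order $\epsilon^{-2}$ with sharp constant, asymptotic |

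### 1.2 Notation and organization

Norms are Euclidean or spectral, $\mathbf d$ denotes distance, and the columns of $\nabla c$ are the $\nabla c_i$. Let $\Lambda=\{\lambda\in\mathbb R^m:\lambda_{\mathcal I}\ge0\}$. A sequence is *negligible* if it is $\mathcal O(\log^{-b}t)$ for every $b>0$. The symbol $\nu_t$ denotes a negligible sequence. It may change from line to line, as may the constants $C<\infty$ and $\kappa\in(0,1]$.

**Definition 1** The KKT residual of $(x,\lambda)\in\mathbb R^n\times\Lambda$ is

$$
\mathcal R(x,\lambda)=\max\Big\{\|\nabla f(x)+\nabla c(x)\lambda\|,\ \ \|c_{\mathcal E}(x)\|+\|[c_{\mathcal I}(x)]_+\|,\ \max_{i\in\mathcal I:\lambda_i>0}|c_i(x)|\Big\}.
$$

We call $x$ an $\epsilon$-KKT point if $\mathcal R(x,\lambda)<\epsilon$ for some $\lambda\in\Lambda$.

This implies conditions (30)–(32) of [29]. The residual is not scaled by $\|\lambda\|$, which may diverge when no constraint qualification holds.

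Section 2 describes the method and Section 3 collects the auxiliary results. Section 4 proves convergence. Section 5 proves the rates and their optimality.

## 2 The AdaRSP method

Define the constraint violation and the penalty function by

$$
v(x)=\big(\|c_{\mathcal E}(x)\|^2+\|[c_{\mathcal I}(x)]_+\|^2\big)^{1/2}=\max_{u\in\Lambda,\ \|u\|\le1}\langle u,c(x)\rangle,\qquad \phi_\beta=f+\beta v .
$$

All parameters are functions of one integer $t\ge3$, called the *level*:

$$
\begin{gathered}
\beta_t=\sqrt t\,\exp(-\sqrt{\log t}),\qquad B_t=\sqrt t\log^4t,\qquad J_t=\lceil t\log^{-13}t\rceil,\\
\tau_t=t^{-1/2}\log^6t,\qquad \theta_t=t^{-1/2}\log^{-1}t,\qquad \mu_t=t^{-1/2}\log^{27}t .
\end{gathered}\tag{2}
$$

The penalty $\beta_t$ is increasing, and we write $\Phi_t=\phi_{\beta_t}$. The level rises when progress stalls, in the spirit of Kesten's rule [16].

Given a point $x$ and a gradient estimate $h$, we use the standard trust-region model for exact penalties (see [4]):

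$$
\min_{\|d\|\le1/t}Q(d),\qquad Q(d)=\max_{\lambda\in\Lambda,\ \|\lambda\|\le\beta_t}\ \langle h,d\rangle+\langle\lambda,c(x)+\nabla c(x)^{\mathrm T}d\rangle . \tag{3}
$$

Let $(d_t(x,h),\lambda_t(x,h))$ be its saddle point of least norm, and put $\chi_t(x,h)=t\,[Q(0)-Q(d_t(x,h))]$.

For $\|y-x\|\le1/t$ we estimate $\nabla f(y)-\nabla f(x)$ by a random vector $D_t(x,y)$, drawn afresh at each use. We set $D_t(x,x)=0$ at no cost. Under mean-squared smoothness we take

$$
D_t(x,y)=\nabla F(y;\xi)-\nabla F(x;\xi). \tag{4a}
$$

For analytic $f$, one query suffices. Let $P_j$ be the Legendre polynomials, $r=\|y-x\|\log t$, and $u$ uniform on $[-1,1]$. With a kernel of the type used in zeroth-order optimization [2,24], set

$$
D_t(x,y)=K(u)\,\nabla F\Big(x+\frac ur(y-x);\xi\Big),\qquad K(u)=\sum_{j=0}^{\lceil\log t\rceil}(2j+1)\,[P_j(r)-P_j(0)]\,P_j(u). \tag{4b}
$$

At iteration $k$, with level $t=t_k$, we update a clipped recursive momentum estimator (cf. [7,18,29]):

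$$
Y^k=\nabla F(x^k;\xi^k)+(t-1)D_t(x^{k-1},x^k),\qquad g^k=\Big(1-\frac1t\Big)g^{k-1}+\frac1t\min\Big\{1,\frac{B_t}{\|Y^k\|}\Big\}Y^k. \tag{5}
$$

The main iteration stops moving well above the noise level. At the levels in $\mathcal T=\{\lceil\exp\sqrt j\,\rceil:j\ge1\}$, a short refinement works below the noise level and produces the reported pair.

**Algorithm 1** AdaRSP

**Input:** $x^1$. Set $x^0=x^1$, $g^0=0$, $t_0=t_1=3$, start with an empty queue, and report $(x^1,0)$.

**For** $k=1,2,\dots$, put $t=t_k$, compute $g^k$ by (5), and perform the first step that applies.

1. *Replay.* If the queue is nonempty, remove its first point and call it $x^{k+1}$. Set $t_{k+1}=t$.
2. *Descent.* If $\chi_t(x^k,g^k)>\tau_t$ and $k<t^4$, set $x^{k+1}=x^k+d_t(x^k,g^k)$ and $t_{k+1}=t$.
3. *Rest.* Set $x^{k+1}=x^k$. If $t\in\mathcal T$ and this is the first rest at level $t$, call Algorithm 2. If that call fails, put $y^1,\dots,y^{J_t}$ in the queue and set $t_{k+1}=t$. In all other cases set $t_{k+1}=t+1$.

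**Algorithm 2** Refinement

Set $y^0=x^k$ and $h^0=g^k$. **For** $j=0,\dots,J_t-1$:

1. Put $p^j=h^j+\mu_t(y^j-y^0)$.
2. If $\chi_t(y^j,p^j)\le\theta_t$, report $(y^j,\lambda_t(y^j,p^j))$ and return *success*.
3. Set $y^{j+1}=y^j+d_t(y^j,p^j)$ and $h^{j+1}=h^j+D_t(y^j,y^{j+1})$.

If the loop ends, return *failure*.

Since $J_t\le t$, induction shows that level $t$ ends by iteration $t^4+J_t+1$. Hence, on every run,

$$
k<(t_k+1)^4,\qquad\text{so that } t_k\to\infty. \tag{6}
$$

We write $(\hat x^N,\hat\lambda^N)$ for the latest pair reported within $N$ stochastic gradient evaluations, and $\mathcal R_N=\mathcal R(\hat x^N,\hat\lambda^N)$. All evaluations are counted, including those in $D_t$ and in Algorithm 2.

**Remark 1** Our penalty always diverges, and this is also the relevant case for AdaSSP. Test (8) of [29] requires $A_k\le\tau A_{k-1}$ with a fixed $\tau<1$, where $A_k$ averages a nonnegative violation measure over the last half of the iterations. Since $A_{2j+1}\ge\frac j{j+1}A_{2j}$, that penalty stays bounded only if the measure is eventually exactly zero.

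## 3 Preliminaries

Put $U(x;\xi)=\nabla F(x;\xi)-\nabla f(x)$ and $\Sigma(x)=\mathbb E[U(x;\xi)U(x;\xi)^{\mathrm T}]$. The following assumptions are in force except in Theorem 3.

**Assumption 1** *The functions $f$ and $c$ have locally Lipschitz gradients on $\mathbb R^n$ and subanalytic graphs.*

**Assumption 2** *The samples are i.i.d., $\nabla F$ is jointly measurable, $\mathbb E\,U(x;\xi)=0$, and $\mathbb E\|U(x;\xi)\|^2$ is locally bounded.*

**Assumption 3** *One of the following holds.*

*(a) On each ball there is $L$ with $\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le L^2\|x-y\|^2$. The method uses (4a).*

*(b) $f$ is real analytic, $\Sigma$ is continuous, and $\mathbb E\|U(x;\xi)\|^{2+\alpha}$ is locally bounded for some $\alpha>0$. The method uses (4b).*

The sample functions need not be subanalytic. In case (a), the map $x\mapsto U(x;\cdot)$ is locally Lipschitz into $L^2$, so $\Sigma$ is continuous in both cases.

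Let $\Omega_b$ be the event that $\{x^k\}$ is bounded. It is the union of the events $\Omega_\varrho=\{\sup_k\|x^k\|\le\varrho\}$, $\varrho\in\mathbb N$. In the proofs we fix $\varrho$ and stop all martingales when $x^k$ first leaves this ball. The closed ball $\mathcal X$ of radius $\varrho+2$ then contains all queries and trust regions. On $\mathcal X$, let $G$ bound $\|\nabla f\|$ and $\|\nabla c\|$, and let $L>0$ be a common Lipschitz constant for them and for Assumption 3(a).

We write $\mathbb E_k$ for expectation given the first $k$ iterations, and $e^k=g^k-\nabla f(x^k)$.

**Lemma 1** *If $\|x\|\le\varrho+1$ and $\|y-x\|\le1/t$, then*

$$
\|\mathbb E D_t(x,y)-\nabla f(y)+\nabla f(x)\|\le Ct^{-2},\qquad \mathbb E\|D_t(x,y)\|^2\le Ct^{-2}\log^8t .
$$

*Proof* Case (a) is immediate. In case (b) put $q=\lceil\log t\rceil$. Orthogonality gives $\mathbb E[K(u)p(u)]=p(r)-p(0)$ for every polynomial $p$ of degree at most $q$. Since $|P_j'|\le j^2$ on $[-1,1]$ and $r\le t^{-1}\log t$,

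$$
\mathbb E K(u)^2=\sum_{j\le q}(2j+1)[P_j(r)-P_j(0)]^2\le4q^6r^2\le Ct^{-2}\log^8t .
$$

This gives the second bound. By analyticity, the $j$th derivatives of $\nabla f$ in unit directions are bounded on $\mathcal X$ by $A^{j+1}j!$ for some $A$. Thus $u\mapsto\nabla f(x+\frac ur(y-x))$ differs on $[-1,1]$ from its Taylor polynomial of degree $q$ by at most $A(A/\log t)^{q+1}\le Ct^{-2}$. This gives the first bound. □

The Clarke subdifferentials [5] of $v$ and $\phi_\beta$ are

$$
\partial v(x)=\{\nabla c(x)u:\ u\in\Lambda,\ \|u\|\le1,\ \langle u,c(x)\rangle=v(x)\},\qquad \partial\phi_\beta=\nabla f+\beta\,\partial v .
$$

Put $\eta_t=(1+\beta_t)L/t$, and note that $\eta_t=o(\theta_t)$.

**Lemma 2** *Let $\|x\|\le\varrho+1$ and $q=\nabla f(x)-h$, and let $d,\lambda,\chi$ be given by (3) at $(x,h)$. Then:*

*(i) $\Phi_t(x+d)-\Phi_t(x)-\langle q,d\rangle\le-(\chi-\eta_t)/t$.*

*(ii) $\|h+\nabla c(x)\lambda\|\le\chi$, and $\lambda_i=0$ whenever $i\in\mathcal I$ and $c_i(x)<-G/t$.*

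*(iii) There are $y$ and $s\in\partial\Phi_t(y)$ with*

$$
\|y-x\|\le1/t,\qquad \|s-q\|\le2(\chi+\eta_t),\qquad |\Phi_t(y)-\Phi_t(x)|\le(\|q\|+\chi+\eta_t)/t .
$$

*Proof* Let $\psi(y)=\Phi_t(y)-\langle q,y-x\rangle$. For $\|d'\|\le1/t$, Taylor's formula shows that $\psi(x+d')-\psi(x)$ and $Q(d')-Q(0)$ differ by at most $\eta_t/t$. This gives (i).

The saddle point satisfies

$$
Q(d)=\langle\lambda,c(x)\rangle-\|h+\nabla c(x)\lambda\|/t\le Q(0)-\|h+\nabla c(x)\lambda\|/t .
$$

Also $\lambda$ attains the maximum in $Q(d)$, so $\lambda_i=0$ when the $i$th linearized inequality is strict. This gives (ii).

Put $a=\chi+\eta_t$. Then $\psi\ge\psi(x)-a/t$ on the ball $\|y-x\|\le1/t$. A minimizer $y$ of $\psi+2a\|\cdot-x\|$ on this ball therefore satisfies $\|y-x\|\le1/(2t)$ and $\psi(x)-a/t\le\psi(y)\le\psi(x)$. Fermat's rule at this interior point gives (iii). □

**Lemma 3** *Almost surely on $\Omega_\varrho$:*

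*(i) $\|e^k\|=\mathcal O(t_k^{-1/2}\log^5t_k)$.*

*(ii) In all but finitely many calls to Algorithm 2, $\|h^j-\nabla f(y^j)-e^k\|\le\theta_t/4$ for all $j$, where $k$ is the calling iteration.*

*Proof* See Appendix A. □

We turn to the geometry. Call a set or map *definable* if it is globally subanalytic. We use three standard facts [27].

- **(D1)** Semialgebraic sets and bounded subanalytic sets are definable. Definability is preserved by first-order constructions, such as projections, closures, suprema and derivatives. A definable family of nonempty sets has a definable selection.
- **(D2)** In a definable family of subsets of $\mathbb R$, the number of components is bounded. In a definable family of curves, each curve is $C^1$ with monotone coordinates between a bounded number of breakpoints. Hence $\int\|\gamma'\|$ is uniformly bounded if the curves $\gamma$ lie in a common bounded set.
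- **(D3)** A definable function of one variable has Puiseux expansions at $0^+$ and at $+\infty$, which may be differentiated termwise.

Call a definable set of triples $(x,p,a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ *horizontal* if every definable curve in it satisfies $a'=\langle p,x'\rangle$ at all but finitely many points.

For $\psi=v$ or $\psi=\beta\phi_\beta$, the set $\{(x,p,\psi(x)):x\in\mathcal X,\ p\in\partial\psi(x)\}$ is horizontal. Indeed, each $p$ is the gradient of a smooth minorant of $\psi$ that touches it at $x$. The two functions therefore have the same derivative along a curve wherever both derivatives exist.

The next three lemmas use curve-selection arguments in the tradition of [3,8,17]. Lemma 4 is an elementary counterpart of the stability properties of subanalytic isotropic sets [15, Chapter 8], and (7) below is a Łojasiewicz inequality.

**Lemma 4** *Let $S_w$, $0<w<w_0$, be a definable family of nonempty horizontal sets in a common bounded set. Let $S_0$ consist of the cluster points of $S_w$ as $w\downarrow0$. Then $S_0$ is compact and horizontal, and every point of $S_w$ lies within $Cw^\kappa$ of $S_0$.*

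*Proof* The set $S_0$ is compact and definable. The definable function $\sup_{P\in S_w}\mathbf d(P,S_0)$ tends to zero, so (D3) gives the rate. For $P\in S_0$, the definable function $\mathbf d(P,S_w)$ has lower limit zero and hence tends to zero. This convergence is uniform in $P$ by compactness.

Let $\gamma=(x,p,a)$ be a definable curve in $S_0$, restricted to a compact interval on which it is $C^1$. By (D1) there is a definable family of curves $\gamma_w=(x_w,p_w,a_w)$ in $S_w$ converging uniformly to $\gamma$. Pass to a sequence $w\to0$ along which their breakpoints converge. On any interval $[u_1,u_2]$ avoiding the limiting breakpoints, eventually

$$
a_w(u_2)-a_w(u_1)=\int_{u_1}^{u_2}\langle p_w-p,x_w'\rangle+\int_{u_1}^{u_2}\langle p,x_w'\rangle .
$$

The first integral tends to zero by (D2). After an integration by parts, the second tends to $\int\langle p,x'\rangle$. Thus $a'=\langle p,x'\rangle$ away from finitely many points, and by continuity on the whole interval. □

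**Lemma 5** *Let $S$ be compact and horizontal. There is a finite set $\mathcal A\subset\mathbb R$ such that*

$$
\mathbf d(a,\mathcal A)\le C\|p\|^{1+\kappa}\quad\text{on }S. \tag{7}
$$

*Moreover, for every $x^*\in\mathbb R^n$, with constants depending on $x^*$,*

$$
|\langle p,x-x^*\rangle|\le C\|p\|\big(\|x-x^*\|^{1+\kappa}+\|p\|^\kappa\big)\quad\text{on }S. \tag{8}
$$

*Proof* Both bounds are trivial where $\|p\|$ is bounded away from zero. We may therefore assume that $\mathcal A=\{a:(x,0,a)\in S\text{ for some }x\}$ is nonempty. This set is finite. Otherwise it contains an interval, and a selection $a\mapsto(x(a),0,a)$ contradicts horizontality.

For small $w>0$, select $(x,p,a)(w)\in S$ maximizing $\mathbf d(a,\mathcal A)$ subject to $\|p\|\le w$. This curve converges as $w\downarrow0$, and $a(0^+)\in\mathcal A$. By (D3),

$$
|a(w)-a(0^+)|\le w\int_0^w\|x'\|\le Cw^{1+\kappa},
$$

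which proves (7).

For each $a_0\in\mathcal A$, apply Lemma 4 to the nonempty horizontal sets

$$
S_w=\{(x,\ p/w,\ (a-a_0)/w):\ (x,p,a)\in S,\ \|p\|\le w,\ |a-a_0|\le Cw^{1+\kappa}\},
$$

with the constants of (7). The last coordinate vanishes on $S_0$, so $\langle p,x'\rangle=0$ along definable curves in $S_0$. We claim that

$$
|\langle p,x-x^*\rangle|\le C\|x-x^*\|^{1+\kappa}\quad\text{on }S_0. \tag{9}
$$

Only small positive values of $r=\|x-x^*\|$ matter, and by (D2) either all of them or none of them occur. In the first case, select $(x,p)(r)$ maximizing the left side. By (D3), $x(r)=x^*+ru+\mathcal O(r^{1+\kappa})$ and $x'(r)=u+\mathcal O(r^\kappa)$ for some vector $u$. Therefore

$$
\langle p,x-x^*\rangle=\langle p,x-x^*-rx'\rangle=\mathcal O(r^{1+\kappa}),
$$

which proves (9).

Finally, take $(x,p,a)\in S$ with $w=\|p\|$ small and positive. By (7), its rescaling lies in $S_w$ for some $a_0$, and hence within $Cw^\kappa$ of $S_0$. Both sides of (9) are Lipschitz on bounded sets, so (8) follows. □

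**Lemma 6** *There are $c_0>0$ and finitely many functions $W_1,\dots,W_r$, of class $C^2$ for large $\beta$, with*

$$
W_{i+1}(\beta)-W_i(\beta)\ge c_0/\beta,\qquad |W_i''(\beta)|\le C/\beta, \tag{10}
$$

*and with the following property. Let $\beta$ be large, $y\in\mathcal X$, $s\in\partial\phi_\beta(y)$ and $\|s\|\le1/\beta$. Put $\omega=\|s\|(\beta\|s\|)^\kappa+\beta^{-1-\kappa}$. Then:*

*(i) $|\phi_\beta(y)-W_i(\beta)|+\beta|v(y)-W_i'(\beta)|\le C\omega$ for some $i$.*

*(ii) For each $x^*$, with $C$ and $\kappa$ depending on $x^*$, we have $|\langle s,y-x^*\rangle|\le C(\|s\|\,\|y-x^*\|^{1+\kappa}+\omega)$.*

*Proof* Consider the horizontal sets

$$
S_\beta=\{(y,\ \beta s,\ \beta\phi_\beta(y)):\ y\in\mathcal X,\ s\in\partial\phi_\beta(y),\ \beta\|s\|\le1\}.
$$

By (D2) we may assume that they are nonempty for all large $\beta$. Let $V_\beta$ be the projection onto the last coordinate. A selection $a\mapsto(y_\beta(a),p_\beta(a),a)$, definable jointly in $(\beta,a)$, satisfies $1=\langle p_\beta,y_\beta'\rangle\le\|y_\beta'\|$ at all but finitely many $a\in V_\beta$. By (D2), $V_\beta$ has boundedly many components, each of length at most a constant $C_1$. For large $\beta$ their number is constant. Their left endpoints $A_j(\beta)$ are definable and are $\mathcal O(\beta^2)$.

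The sets

$$
S_\beta^j=\{(y,p,a-A_j(\beta)):\ (y,p,a)\in S_\beta,\ |a-A_j(\beta)|\le C_1\}
$$

are nonempty, horizontal and uniformly bounded. Apply Lemma 4 with $w=1/\beta$, and apply Lemma 5 to the limit set. Then (7) and (8) hold on $S^j_\beta$, for a finite set $\mathcal A_j$, up to an additive error $C\beta^{-\kappa}$. Dividing (8) by $\beta$ gives (ii). Dividing (7) by $\beta$ gives

$$
|\phi_\beta(y)-W(\beta)|\le C\omega,\qquad\text{where }W(\beta)=\frac{A_j(\beta)+a_0}{\beta}\text{ for some }j\text{ and }a_0\in\mathcal A_j. \tag{11}
$$

To control $v$, put $H_j(\beta,y)=\beta\phi_\beta(y)+\beta^2v(y)-\beta A_j'(\beta)$. Select $(y,p,a)(\beta)\in S^j_\beta$ at which $|H_j|$ is at least half of its supremum over $S_\beta^j$. Differentiating $a(\beta)=\beta\phi_\beta(y(\beta))-A_j(\beta)$ gives

$$
a'=H_j/\beta+\langle p,y'\rangle .
$$

Since $a$ and $y$ are bounded, (D3) shows that $a'$ and $y'$ are $\mathcal O(\beta^{-1-\kappa})$. Hence $|H_j|\le C\beta^{-\kappa}$ on all of $S_\beta^j$. Now (i) follows from (11) and the identity

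$$
\beta^2\big(v(y)-W'(\beta)\big)=H_j(\beta,y)-\beta\big(\phi_\beta(y)-W(\beta)\big).
$$

Suppose two of the functions in (11) satisfy $\beta(W-\tilde W)\to0$. Then (D3) gives $|W-\tilde W|+\beta|W'-\tilde W'|\le C\beta^{-1-\kappa}$, so one of them can be discarded. The remaining functions, once ordered, satisfy the first part of (10). The second part follows from $W_i=\mathcal O(\beta)$ and (D3). □

The factor $\exp(-\sqrt{\log t})$ in $\beta_t$ was chosen for the following consequence. For every fixed $b$,

$$
\beta=\beta_t\ \text{ and }\ \|s\|=\mathcal O(t^{-1/2}\log^bt)\quad\text{imply}\quad \beta\|s\|\le\nu_t\ \text{ and }\ \omega\le t^{-1/2}\nu_t. \tag{12}
$$

## 4 Global convergence analysis

**Lemma 7** *Almost surely on $\Omega_\varrho$, the following holds at all large levels $t$. Each descent step lowers $\Phi_t$ by at least $\tau_t/(2t)$, and each failed refinement satisfies $\Phi_t(y^{J_t})\le\Phi_t(y^0)-\frac14t^{-1/2}\log^{-14}t$.*

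*Proof* Eventually $\|e^k\|+\eta_t\le\tau_t/2$, so Lemma 2(i) gives the first claim. For a refinement called at iteration $k$, let

$$
\Psi(y)=\Phi_t(y)+\langle e^k,y-y^0\rangle+\tfrac{\mu_t}2\|y-y^0\|^2 .
$$

By Lemmas 2(i) and 3(ii), each of its steps lowers $\Psi$ by at least

$$
\frac1t\Big(\theta_t-\eta_t-\frac{\theta_t}4-\frac{\mu_t}{2t}\Big)\ge\frac{\theta_t}{2t}.
$$

Since $\Psi\ge\Phi_t-\tau_t^2/(2\mu_t)$, failure implies

$$
\Phi_t(y^{J_t})-\Phi_t(y^0)\le-\tfrac12t^{-1/2}\log^{-14}t+\tfrac12t^{-1/2}\log^{-15}t .\qquad\square
$$

Let $\ell_t$ be the number of descent steps at level $t$.

**Theorem 1** *Under Assumptions 1–3, almost surely on $\Omega_b$:*

*(i) Only finitely many refinements fail, and $\sum_{u\ge t}\ell_u/u$ is negligible.*

*(ii) The iterates have finite length and converge to a point $x^*$ with $0\in\partial v(x^*)$. The sequence $\|x^k-x^*\|$ is negligible.*

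*(iii) $t_k/k\to1$, and the first $k$ iterations use $k+o(k)$ stochastic gradient evaluations.*

*Proof* Let $z_t$ be the last iterate at level $t$, and put $\Delta_t=\Phi_t(z_{t-1})-\Phi_t(z_t)$. For large $t$, Lemma 7 gives

$$
\Delta_t\ge\frac{\ell_t\tau_t}{2t}+\frac{\log^{-14}t}{4\sqrt t}\,\mathbb 1\{\text{a refinement fails at level }t\}. \tag{13}
$$

As $\Delta_t\le C\beta_t$, level $t$ lasts $\mathcal O(t^2)$ iterations. Thus $k=\mathcal O(t_k^3)$, and the safeguard $k<t_k^4$ eventually always holds. Every large level therefore ends with $\chi_t\le\tau_t$.

Lemma 2(iii) now gives $y_t$ and $s_t\in\partial\Phi_t(y_t)$ with

$$
\|y_t-z_t\|\le1/t,\qquad\|s_t\|\le3\tau_t,\qquad|\Phi_t(y_t)-\Phi_t(z_t)|\le2\tau_t/t .
$$

In particular, $\beta_t|v(y_t)-v(z_t)|\le(2\tau_t+G)/t$. By Lemma 6(i) and (12), there is an index $i_t$ such that $E_t=\Phi_t(z_t)-W_{i_t}(\beta_t)$ satisfies

$$
|E_t|+\beta_t|v(z_t)-W_{i_t}'(\beta_t)|\le t^{-1/2}\nu_t. \tag{14}
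$$

We have $0<\beta_{t+1}-\beta_t\le\beta_t/t$. Taylor's formula, (10) and (14) give

$$
|\Phi_{t+1}(z_t)-W_{i_t}(\beta_{t+1})-E_t|\le\frac{\beta_t}t|v(z_t)-W'_{i_t}(\beta_t)|+\frac{C\beta_t}{t^2}\le t^{-3/2}\nu_t .
$$

Consequently,

$$
\Delta_{t+1}+W_{i_{t+1}}(\beta_{t+1})-W_{i_t}(\beta_{t+1})\le E_t-E_{t+1}+t^{-3/2}\nu_t. \tag{15}
$$

The right side is $o(t^{-1/2})$. On the left, $\Delta_{t+1}\ge0$, and distinct $W_i$ differ by at least $c_0(t+1)^{-1/2}$. Hence $i_t$ is eventually nonincreasing, and so eventually constant. Then (15) telescopes to

$$
\sum_{u\ge t}\Delta_u\le t^{-1/2}\nu_t .
$$

By (13), no refinement fails at a large level, and $\sum_{t\le u<2t}\ell_u/u$ is negligible. Summing over dyadic blocks proves (i).

A step at level $u$ has length at most $1/u$. So the iterates have finite length and $\|x^k-x^*\|\le\nu_{t_k}$. The vectors $(s_t-\nabla f(y_t))/\beta_t\in\partial v(y_t)$ tend to zero, whence $0\in\partial v(x^*)$.

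Kronecker's lemma gives $\sum_{u\le t}\ell_u=o(t)$. Thus $t_k/k\to1$, which completes (ii). It also shows that the differences $D_t$ in (5) cost $o(k)$ evaluations. Up to level $t$ there are at most $\log^2t$ refinements, each costing $\mathcal O(t\log^{-13}t)$. This proves (iii). □

Let $\Omega_0\subseteq\Omega_b$ be the event that $x^*$ is feasible. On $\Omega_b\setminus\Omega_0$, Theorem 1 shows that $x^*$ is an *infeasible stationary point*:

$$
v(x^*)>0,\qquad \nabla c_{\mathcal E}(x^*)c_{\mathcal E}(x^*)+\nabla c_{\mathcal I}(x^*)[c_{\mathcal I}(x^*)]_+=0 .
$$

Such points do not exist under the local LICQ of [29, Assumption 4], or when $v$ is convex and (1) is feasible. Boundedness can also be verified in advance.

**Proposition 1** *Let Assumptions 1, 2 and 3(a) hold. Suppose that $\nabla f$ and the variance are bounded on $\mathbb R^n$, and that $L$ can be chosen globally. If $v$ is coercive and $\phi_{\bar\beta}$ is bounded below for some $\bar\beta\ge0$, then $\mathbb P(\Omega_b)=1$.*

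*Proof* Lemmas 1, 2(i), 3 and 7 now hold with $\varrho=\infty$. For $\beta_t>\bar\beta$, consider

$$
\frac{\Phi_t-\inf\phi_{\bar\beta}}{\beta_t-\bar\beta}=v+\frac{\phi_{\bar\beta}-\inf\phi_{\bar\beta}}{\beta_t-\bar\beta}.
$$

This function dominates $v$ and is nonincreasing in $t$. Eventually it also decreases over each descent step and each complete replay. A replay stays within distance one of its starting point, so coercivity bounds the iterates. □

Both test problems of [29] meet these conditions when their boxes or balls are written as linear or quadratic inequalities.

## 5 Complexity analysis

### 5.1 Upper bounds

Let $\bar U_k=\frac1k\sum_{i\le k}U(x^i;\xi^i)$ be the average gradient noise. Let $Z$ be a standard Gaussian vector independent of the run.

**Lemma 8** *Almost surely on $\Omega_b$,*

$$
e^k=\bar U_k+o(k^{-1/2}),\qquad \limsup_{k\to\infty}\sqrt{\frac k{2\log\log k}}\,\|\bar U_k\|\le\|\Sigma(x^*)\|^{1/2}.
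$$

*Conditionally on any event of positive probability contained in $\Omega_b$, the vector $\sqrt k\,\bar U_k$ converges in distribution to $\Sigma(x^*)^{1/2}Z$.*

*Proof* See Appendix B. □

Let $k(N)\le N$ be the iteration at which $(\hat x^N,\hat\lambda^N)$ was reported. Consecutive elements of $\mathcal T$ have ratio tending to one. Theorem 1 therefore gives $k(N)/N\to1$ almost surely on $\Omega_b$.

**Theorem 2** *Under Assumptions 1–3, almost surely on $\Omega_0$,*

$$
\mathcal R_N\le\|\bar U_{k(N)}\|+o(N^{-1/2}), \tag{16}
$$

$$
\limsup_{N\to\infty}\sqrt{\frac N{2\log\log N}}\;\mathcal R_N\le\|\Sigma(x^*)\|^{1/2}. \tag{17}
$$

*Moreover, for every $a>0$,*

$$
\limsup_{N\to\infty}\mathbb P\big(\Omega_0,\ \sqrt N\,\mathcal R_N\ge a\big)\le\mathbb P\big(\Omega_0,\ \|\Sigma(x^*)^{1/2}Z\|\ge a\big). \tag{18}
$$

*Proof* Consider a refinement called at a large iteration $k$, with level $t$. By Theorem 1 it succeeds, say at $\hat x=y^j$ with multiplier $\hat\lambda$. Put

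$$
R=\nabla f(\hat x)+\nabla c(\hat x)\hat\lambda,\qquad q=\nabla f(\hat x)-p^j .
$$

Lemmas 2(ii) and 3(ii) give

$$
\|R-q\|\le\theta_t,\qquad \|q+\mu_t(\hat x-x^k)+e^k\|\le\theta_t/4 .
$$

Lemma 2(iii) gives $y$ and $s\in\partial\Phi_t(y)$ with $\|y-\hat x\|\le1/t$ and $\|s-q\|\le3\theta_t$.

Set $b=\mu_t(y-x^*)$. Since $\|x^k-x^*\|$ is negligible, $b$ differs from $\mu_t(\hat x-x^k)$ by at most $t^{-1/2}\nu_t$. Therefore

$$
\|R-s\|\le4\theta_t,\qquad\|s+b+e^k\|\le4\theta_t. \tag{19}
$$

The refinement travels at most $J_t/t$, so $\|y-x^*\|=\mathcal O(\log^{-13}t)$. By (19), $\|s\|=\mathcal O(t^{-1/2}\log^{14}t)$. Thus (12) applies, and multiplying Lemma 6(ii) by $\mu_t$ yields

$$
|\langle s,b\rangle|\le\gamma_t\|s\|\|b\|+\nu_t/t,\qquad\gamma_t=\mathcal O(\log^{-13\kappa}t).
$$

It follows that

$$
(1-\gamma_t)\big(\|s\|^2+\|b\|^2\big)\le\|s+b\|^2+\frac{2\nu_t}t\le\big(\|e^k\|+4\theta_t\big)^2+\frac{2\nu_t}t .
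$$

Hence $\|R\|\le(1+\gamma_t)\|e^k\|+o(t^{-1/2})$. By Lemma 8, $\gamma_t\|e^k\|=o(t^{-1/2})$, and so

$$
\|R\|\le\|\bar U_k\|+o(k^{-1/2}).
$$

For feasibility, apply (7) to the compact horizontal set $\{(x,p,v(x)):x\in\mathcal X,\ p\in\partial v(x)\}$. At $y$ we may take $p=(s-\nabla f(y))/\beta_t$, which gives $\mathbf d(v(y),\mathcal A)\le C\beta_t^{-1-\kappa}$. On $\Omega_0$ we have $v(y)\to0$, so the nearest element of the finite set $\mathcal A$ is eventually $0$. Therefore

$$
v(\hat x)\le C\beta_t^{-1-\kappa}+G/t=o(t^{-1/2}).
$$

If $i\in\mathcal I$ and $\hat\lambda_i>0$, then $-G/t\le c_i(\hat x)\le v(\hat x)$ by Lemma 2(ii). The last two terms of the residual are thus $o(t^{-1/2})$. This proves (16), and Lemma 8 gives (17).

For (18), fix $\eta\in(0,1)$. By Doob's inequality, the oscillation of the stopped martingale $l\bar U_l$ over $(1-\eta)N\le l\le N$ has second moment at most $C\eta N$. Hence $\sqrt N(\bar U_{k(N)}-\bar U_N)\to0$ in probability on $\Omega_b$. Now apply (16), Lemma 8 and the portmanteau theorem. □

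**Corollary 1** *Let Assumptions 1–3 hold. Suppose that $\mathbb P(\Omega_b)=1$, that there is no infeasible stationary point, and that $\mathbb E\|U(x;\xi)\|^2\le\sigma^2$ at feasible points, where $\sigma>0$. Let $\delta\in(0,1)$ and $a>\sigma(1+\sqrt{2\log(1/\delta)})$. Then, for all sufficiently small $\epsilon$ and each $N\ge a^2\epsilon^{-2}$, the point $\hat x^N$ is an $\epsilon$-KKT point with probability at least $1-\delta$.*

*Proof* Here $\mathbb P(\Omega_0)=1$. Given $x^*$, the variable $\|\Sigma(x^*)^{1/2}Z\|$ has mean at most $\sigma$ and is $\sigma$-Lipschitz in $Z$. Gaussian concentration makes the right side of (18) smaller than $\delta$. □

At an isolated solution the Gaussian bound is attained, however degenerate that solution is.

**Corollary 2** *Let Assumptions 1–3 hold, and let $\bar x$ be feasible with $\mathbb P(x^k\to\bar x)>0$. Suppose some closed ball around $\bar x$ contains no other limit of $\epsilon$-KKT points as $\epsilon\to0$. Then, conditionally on $x^k\to\bar x$,*

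$$
\sqrt N\big(\nabla f(\hat x^N)+\nabla c(\hat x^N)\hat\lambda^N\big)\ \xrightarrow{d}\ \mathcal N(0,\Sigma(\bar x)).
$$

*Proof* The supremum of $\|x-\bar x\|$ over the $\epsilon$-KKT points in that ball is definable in $\epsilon$ and tends to zero. It is therefore $\mathcal O(\epsilon^\kappa)$. By (17), $\|\hat x^N-\bar x\|$ is negligible. Hence $b=o(t^{-1/2})$ in (19), so $R=-\bar U_k+o(k^{-1/2})$. Conclude as for (18). □

### 5.2 Lower bounds

Fix any $C^1$ functions $f,c$ and a matrix $\Sigma\succ0$. For $u\in\mathbb R^n$, consider (1) with

$$
F(x;\xi)=f(x)-\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(u,\Sigma). \tag{20}
$$

The objective is then $f-\langle u,\cdot\rangle$. Assumptions 2 and 3(a) hold, and so does Assumption 1 if it holds for $f$ and $c$. The next result applies the classical principle that superefficiency is confined to null sets [28, Chapter 8].

**Theorem 3** *Consider any randomized method for (20) that reports a pair after each number $N$ of stochastic gradient evaluations. It may know $f$, $c$ and $\Sigma$, but not $u$. For Lebesgue-almost every $u$, its residuals satisfy*

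$$
\limsup_{N\to\infty}\sqrt{\frac N{2\log\log N}}\;\mathcal R_N\ge\|\Sigma\|^{1/2}\quad\text{almost surely},
$$

*and $\limsup_N\mathbb P(\sqrt N\,\mathcal R_N\ge a)\ge\mathbb P(\|\Sigma^{1/2}Z\|\ge a)$ for all $a>0$.*

*Proof* See Appendix C. □

Thus (17) and (18) cannot be improved as general guarantees. A particular method may still do better on exceptional instances.

## 6 Conclusions

Under Assumptions 1–3, degeneracy does not slow the asymptotic decay of the KKT residual. On almost every bounded run with a feasible limit, AdaRSP is as accurate as a sample mean of the gradient noise, up to $o(N^{-1/2})$. For analytic objectives this needs no mean-squared smoothness. It remains open to bound the onset of the asymptotic regime, and to reach the same constants with Cauchy steps alone.

## Appendix A: Proof of Lemma 3

*Proof* (i) Write $t=t_k$, and let $\bar Y^k$ be the clipped vector in (5). Then

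$$
te^k=(t-1)e^{k-1}+\zeta^k,\qquad\zeta^k=\bar Y^k-t\nabla f(x^k)+(t-1)\nabla f(x^{k-1}). \tag{21}
$$

Let $T$ be the first $k$ with $\|x^k\|>\varrho$. The event $\{k<T\}$ and the level $t_k$ are determined before iteration $k$. On this event, Lemma 1 gives $\mathbb E_{k-1}\|Y^k\|^2\le CB_t^2/t$.

The clipping bias is at most $\mathbb E_{k-1}\|Y^k\|^2/B_t$. So each coordinate of $\zeta^k/B_t$ has conditional mean and variance $\mathcal O(1/t)$, and lies within $2$ of its mean. Using $\exp(x)\le1+x+2x^2$ for $|x|\le2$, we obtain

$$
\mathbb E_{k-1}\exp(\pm\zeta^k_i/B_t)\le\exp(C_2/t)
$$

for a constant $C_2$.

Put $u_k=\pm t_ke_i^k/B_{t_k}$. By (21), $u_k=q_ku_{k-1}\pm\zeta_i^k/B_t$. The factor $q_k$ is predictable and equals $1-1/t$ or $B_{t-1}/B_t$. In both cases $0\le q_k\le1-1/(2t)$. On $\{k<T\}$, convexity gives

$$
\mathbb E_{k-1}\exp(u_k)\le\exp\big(q_ku_{k-1}+2C_2(1-q_k)\big)\le\exp(u_{k-1})+\exp(2C_2).
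$$

Thus $\mathbb E[\exp(u_k);\,k<T]\le Ck$. By Markov's inequality and the Borel–Cantelli lemma, eventually $u_k\le3\log k$ on $\Omega_\varrho$. Together with (6), this proves (i).

(ii) Condition on the history up to a call. The vector $h^j-\nabla f(y^j)-e^k$ is a sum of at most $J_t$ errors of $D_t$. Their conditional means add up to $\mathcal O(1/t)=o(\theta_t)$. By Lemma 1 and Doob's inequality, the martingale part ever exceeds $\theta_t/8$ in norm with probability at most

$$
\frac{CJ_t\log^8t}{t^2\theta_t^2}=\mathcal O(\log^{-3}t).
$$

For $t=\lceil\exp\sqrt j\,\rceil$ this is $\mathcal O(j^{-3/2})$. The Borel–Cantelli lemma completes the proof. □

## Appendix B: Proof of Lemma 8

*Proof* We use two standard facts [14, Chapter 2]. A square-integrable martingale converges almost surely where its conditional variances are summable. A nonnegative adapted series converges almost surely where its conditional means are summable. Both conditions are checked path by path, so bounds on these conditional moments may involve the limit $x^*$. Below, $\mathbb E_\xi$ integrates over an independent sample.

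*The expansion.* Let $\mathcal M=\{k:t_k=t_{k-1}\}$. By Theorem 1,

$$
\sum_{k\in\mathcal M}k^{-1}\log^8k<\infty. \tag{22}
$$

The conditional probability of clipping is at most $C/t_k$ for $k\in\mathcal M$. For $k\notin\mathcal M$ we have $x^k=x^{k-1}$, and it is at most $C/(t_k\log^8t_k)$. These bounds are summable, so clipping occurs only finitely often. For large $k$, (21) becomes

$$
t_ke^k-t_{k-1}e^{k-1}=U(x^k;\xi^k)+V^k-\mathbb 1_{k\in\mathcal M}\,e^{k-1},
$$

where $V^k=(t_k-1)[D_{t_k}(x^{k-1},x^k)-\nabla f(x^k)+\nabla f(x^{k-1})]$.

The vector $V^k$ vanishes off $\mathcal M$. By Lemma 1 it has conditional mean $\mathcal O(1/k)$ and conditional second moment $\mathcal O(\log^8k)$. By (22) and Lemma 3(i), the series $\sum_kV^k/\sqrt k$ and $\sum_{k\in\mathcal M}\|e^{k-1}\|/\sqrt k$ converge. Kronecker's lemma gives $t_ke^k=k\bar U_k+o(\sqrt k)$. Applied to (22), it also gives $k-t_k=o(k\log^{-8}k)$. Hence $(k-t_k)e^k=o(\sqrt k)$, which proves the expansion.

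*The iterated logarithm.* We adapt the truncation of [10]. Fix a unit vector $u$ and rationals $\eta,\varsigma>0$. For $i\ge16$, put

$$
X_i=\langle u,U(x^i;\xi^i)\rangle,\qquad a_i=\sqrt{2i\log\log i},\qquad b_i=\eta\sqrt{i/\log\log i}.
$$

Let $X_i'$ be the projection of $X_i$ onto $[-b_i,b_i]$, minus its conditional mean. Then $\mathbb E_{i-1}|X_i-X_i'|\le2\,\mathbb E_{i-1}(|X_i|-b_i)_+$.

Under Assumption 3(b), this is at most $Cb_i^{-1-\alpha}$. Under Assumption 3(a), it is at most

$$
2\,\mathbb E_\xi\big(\|U(x^*;\xi)\|-b_i/2\big)_++L^2\|x^i-x^*\|^2/b_i .
$$

In both cases the bounds divided by $a_i$ are summable. For (a), this holds because $a_ib_i=\sqrt2\,\eta i$, the sequence $\|x^i-x^*\|$ is negligible, and

$$
\sum_i\frac{(z-b_i/2)_+}{a_i}\le z\sum_{i:\,b_i<2z}\frac1{a_i}\le\frac{Cz^2}{\eta}\qquad(z\ge0).
$$

Kronecker's lemma gives $\sum_{i\le k}(X_i-X_i')=o(a_k)$.

Next, $|X_i'|\le2b_i$, and the conditional variance of $X_i'$ is at most $\|\Sigma(x^i)\|$, which tends to $\|\Sigma(x^*)\|$. By Freedman's inequality [13],

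$$
\mathbb P\Big(\max_{l\le k}\sum_{i\le l}X_i'\ge(\varsigma+\eta)a_k,\ \ \sum_{i\le k}\mathbb E_{i-1}X_i'^2\le\varsigma^2k\Big)\le\exp\Big(-\frac{(\varsigma+\eta)^2\log\log k}{\varsigma^2+\eta(\varsigma+\eta)}\Big).
$$

The coefficient of $\log\log k$ exceeds one, so these probabilities are summable along $k=\lceil(1+\eta)^j\rceil$. Wherever $\|\Sigma(x^*)\|<\varsigma^2$, it follows that

$$
\limsup_k\ \langle u,k\bar U_k\rangle/a_k\le(\varsigma+\eta)\sqrt{1+\eta}.
$$

Let $\eta\downarrow0$ and $\varsigma\downarrow\|\Sigma(x^*)\|^{1/2}$. Taking $u$ in increasingly fine finite nets of the sphere gives the bound on the norm.

*The Gaussian limit.* The family $\{\|U(x;\cdot)\|^2:x\in\mathcal X\}$ is uniformly integrable, by compactness in $L^2$ in case (a) and by the moment bound in case (b). So the stopped noise sequence satisfies the conditional Lindeberg condition. Its averaged conditional covariances converge almost surely to $\Sigma(x^*)\mathbb 1_{\Omega_\varrho}$. The martingale central limit theorem [14, Corollary 3.1] and the Cramér–Wold device give stable convergence to $\mathbb 1_{\Omega_\varrho}\Sigma(x^*)^{1/2}Z$. Letting $\varrho\to\infty$ completes the proof. □

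## Appendix C: Proof of Theorem 3

*Proof* Let $\mathcal G_N$ be generated by the first $N$ samples and the internal randomness of the method. The vector $\hat u_N=\nabla f(\hat x^N)+\nabla c(\hat x^N)\hat\lambda^N$ is $\mathcal G_N$-measurable, and $\mathcal R_N\ge\|\hat u_N-u\|$. Give $u$ the prior $\mathcal N(0,\Sigma)$, which has the same null sets as Lebesgue measure. The posterior is $\mathcal N(M_N,\Sigma/(N+1))$, where $M_N$ is the posterior mean.

Let $d$ be a top unit eigenvector of $\Sigma$, and put $\varsigma^2=\|\Sigma\|$. Fix an integer $q\ge2$ and let $N_j=q^j-1$. Let $s_j\in\{\pm1\}$ be the sign of $\langle d,M_{N_j}-\hat u_{N_j}\rangle$. Then

$$
\|u-\hat u_{N_j}\|\ge s_j\langle d,M_{N_{j+1}}-M_{N_j}\rangle-|\langle d,u-M_{N_{j+1}}\rangle| .
$$

Given $\mathcal G_{N_j}$, the first term is centered Gaussian with variance $\varsigma^2q^{-j}(1-1/q)$. These terms are therefore independent. The inner product in the second term is centered Gaussian with variance $\varsigma^2q^{-j-1}$. Since $\log\log N_j\sim\log j$, the two Borel–Cantelli lemmas give

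$$
\limsup_j\sqrt{\frac{N_j}{2\log\log N_j}}\,\|u-\hat u_{N_j}\|\ge\varsigma\big(\sqrt{1-1/q}-\sqrt{1/q}\big).
$$

Letting $q\to\infty$ and applying Fubini's theorem proves the first claim.

Let $A_N=\{\sqrt N\|\hat u_N-u\|<a\}$ and $p=\mathbb P(\|\Sigma^{1/2}Z\|<a)$. Among balls of a given radius, a Gaussian measure is largest on the one centered at its mean (Anderson's lemma [28, Chapter 8]). Hence $\mathbb P(A_N\mid\mathcal G_N)\le p+o(1)$ uniformly.

For any Borel set $A$, we have $\mathbb P(u\in A\mid\mathcal G_N)\to\mathbb 1_A(u)$ in $L^1$, because $u=\lim_NM_N$. It follows that

$$
\limsup_N\mathbb P(A_N,\ u\in A)\le p\,\mathbb P(u\in A).
$$

By Fatou's lemma, $\liminf_N\mathbb P(A_N\mid u)\le p$ for almost every $u$. Apply this to all rational $a$ and use the continuity of $p$ in $a$ to obtain the second claim. □
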